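# The Capacity of Cognitive Interference Channels Just Beyond the More Capable Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Superposition coding is known to be optimal for the discrete memoryless cognitive interference channel (DM-CIC) when the cognitive receiver is more capable than the primary one. We prove that it remains exactly optimal on open sets of channels that violate this condition. Take a nondegenerate boundary point of the more capable class with positive transition probabilities and strictly weak interference. Then superposition coding achieves the whole capacity region of every nearby channel, unless a single-letter obstruction is present: at some operating point that meets the sum-rate constraint, every input letter responsible for the violation is by itself an optimal cloud. Without weak interference, the same holds for weighted sum rates that favor the primary user by a fixed margin. Conversely, a violation on such letters makes superposition coding suboptimal if the sum-rate constraint is binding. For an explicit family of Z-channels, more capable only for $\sigma\le 1/4$, a second outer bound shows that superposition coding is optimal if and only if $\sigma\le 1/2$.

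## I. Introduction

A cognitive radio shares spectrum with a licensed link and uses what it knows about that link to manage interference. The basic model is the two-user cognitive interference channel [1], in which the cognitive transmitter knows the primary message. It contains the broadcast channel (BC) as a special case, and computable capacity regions are available only for particular classes.

These include the weak interference [2], strong interference [3] and better-cognitive-decoding [4] regimes. Vaezi [5], [6] unified them in the *cognitive-more-capable* class, which extends El Gamal's more capable BC [7]. Capacity is also known when the cognitive output is deterministic [4], and for the Z-channel with a deterministic primary link [8].

For the BC, the comparison of the two receivers can be restricted to the input distributions that matter [9], [10]. The converse in these extensions still follows from the Nair–El Gamal bound [11], whose cognitive version is in [12]. Stronger converses settle certain products [13] and sums [14] of BCs. For the general BC, Marton's region is not tight [15], and the formula of [16] has auxiliary alphabets of unbounded size.

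In this paper we ask whether superposition coding stops being optimal where the more capable condition stops holding. Once the condition fails, the cognitive receiver can gain sum rate by leaving part of the primary message undecoded. Our main contribution is a converse showing that, under the hypotheses of Theorem 1, every code pays more for this than it gains. This gives the capacity region in a full neighborhood of each regular, unobstructed boundary point with strictly weak interference (Theorem 4). No product structure, symmetry or determinism is needed, and the Nair–El Gamal type bound can be strictly loose there. The result is local, and we do not compute the radius of the neighborhood. Theorem 5 shows that the obstruction does cause suboptimality, and Theorem 6 gives an exact threshold far from the more capable boundary.

The proof uses auxiliary receivers in the spirit of Gohari and Nair [17], but ours depend on the code. Replacing a channel by another on which the same code must succeed is an idea from mismatched decoding [18], [19]. We also use conditioning on a random subset of the outputs [20] and the chain rule in random order [21].

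Section II gives the definitions and Section III the main results. Section IV compares them with earlier results through two examples, and Section V concludes. The main converse is proved in Section VI.

## II. Preliminaries and Definitions

### A. Discrete memoryless cognitive interference channel

The messages $M_1,M_2$ are independent and uniform. The codeword $X_1^n$ is a function of $M_1$, the codeword $X_2^n$ is a function of $(M_1,M_2)$, and receiver $k$ decodes $M_k$ from $Y_k^n$. All alphabets are finite, and $\mathcal C$ is the capacity region.

Write $X=(X_1,X_2)$. Only the marginal channels $W=(W_1,W_2)$ from $X$ to $Y_1$ and $Y_2$ matter. Their rows are $W_{k,x}$, and $W$ is *positive* if all its entries are. Put $I_k(q)=I(X;Y_k)$ for $X\sim q$. A *fiber* is a set $\{x_1\}\times\mathcal X_2$, and a *cloud* is a distribution supported in one fiber. Norms are Euclidean. Logarithms are natural unless bits are specified.

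The superposition region $\mathcal S$ consists of the nonnegative pairs with
$$R_1\le I(U;Y_1),\qquad R_2\le I(X;Y_2|U),\qquad R_1+R_2\le I(X;Y_2)\tag{1}$$
for some $p(u,x)$ under which $X_1$ is a function of $U$. It is always achievable [5, Theorem 3]. Rate splitting gives a region $\mathcal S^+\supseteq\mathcal S$, in which the second constraint is replaced by
$$R_2\le I(X_2;Y_2|X_1),\qquad R_1+R_2\le I(U;Y_1)+I(X;Y_2|U).\tag{2}$$

Let $\kappa(W)$ be the least constant with $I(A;Y_1|X_1)\le\kappa\, I(A;Y_2|X_1)$ for all joint laws of $(A,X)$. Interference is *strictly weak* if $\kappa(W)<1$.

### B. More capable DM-CIC

The channel is *cognitive-more-capable* if
$$I_1(q)\le I_2(q)\quad\text{for all }q.\tag{3}$$
In that case $\mathcal C=\mathcal S^+$ [6, Table 1].

**Remark 1.** Theorem 4 of [5] states this with $\mathcal S$, but rate splitting is needed in general. Take binary inputs, let $Y_1$ be $X_2$ through a BSC($p$), and let $Y_2$ consist of $X_1$ and of $X_2$ through a BEC($e$). Suppose $4p(1-p)<e\le h(p)$, in bits. Then (3) holds [9]. Let $X_2$ be uniform, and let $U$ consist of an independent uniform $X_1$ and a very noisy copy of $X_2$. This gives a point $(R_1,1-e)\in\mathcal S^+$ with $R_1>0$, whereas in (1) the rate $R_2=1-e$ forces $R_1=0$. Wherever we prove $\mathcal C=\mathcal S$, the two forms coincide.

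### C. Weights and pure letters

For a *weight* $m=(a,b,c)\ge0$, put $|m|=a+b+c$, $m(R)=aR_1+bR_2+c(R_1+R_2)$, and
$$K(m)=\max_{p(u,x)}\ aI(U;Y_1)+bI(X;Y_2|U)+cI(X;Y_2),\tag{4}$$
with $p(u,x)$ as in (1). Time sharing can be absorbed in $U$, and $|\mathcal U|\le|\mathcal X|+2$ suffices. For a direction $\mu=(\mu_1,\mu_2)\ge0$, $\mu\ne0$, linear programming duality and the minimax theorem therefore give
$$\max_{R\in\mathcal S}\mu\cdot R=\min_{0\le c\le\max(\mu_1,\mu_2)}K\big((\mu_1-c)^+,(\mu_2-c)^+,c\big).\tag{5}$$
A minimizing weight is said to *support* $\mathcal S$ in direction $\mu$.

A weight with $|m|=1$ is *critical* if some $p(u,x)$ and some $R\geq 0$ satisfy (1) with $R_1+R_2=I(X;Y_2)$ and $m(R)=K(m)$. By complementary slackness, a supporting weight with $c>0$ is critical after normalization.

Let $W$ be positive, and let $r_1,r_2$ be the output laws of a maximizer in (4). The *loss* of a cloud $\pi$ is
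$$\ell(\pi)=K(m)-aD(\pi W_1\|r_1)-bI_2(\pi)-c\sum_x\pi(x)D(W_{2,x}\|r_2).\tag{6}$$
Adding a new value of $U$ with probability $\epsilon$ and cloud $\pi$ changes the objective by $-\epsilon\ell(\pi)+O(\epsilon^2)$. Hence $\ell\ge0$. By strict concavity of entropy, $r_1$ is unique if $a>0$ and $r_2$ is unique if $c>0$. Thus $\ell$ is well defined and, by compactness, continuous in $(W,m)$.

If $X\sim\pi$ and $\pi_A$ is the law of $X$ given an auxiliary variable $A$, then
$$\ell(\pi)=E\ell(\pi_A)+aI(A;Y_1)-bI(A;Y_2).\tag{7}$$

**Definition 1.** Let $\ell(x)$ be the loss of the point mass at $x$. The letter $x$ is *pure* for $m$ if $\ell(x)=0$.

### D. Regular boundary points

Let $W^0$ be positive and satisfy (3). A superscript $0$ refers to this channel. Put
$$\tau(q)=1-\sum_xq(x)^2,\qquad \Gamma_x(q)=q(x)\,\Pi\log\frac{W^0_{1,x}}{qW_1^0},$$
where $\Pi$ projects $\mathbb R^{\mathcal Y_1}$ orthogonally onto the vectors with zero sum. Thus $\Gamma(q)$ is the gradient of $I_1(q)$ with respect to the channel. A *tight gradient* is a limit of $\Gamma(q_j)/\tau(q_j)$ along a sequence with $(I_2^0(q_j)-I_1^0(q_j))/\tau(q_j)\to0$.

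**Definition 2.** A positive channel $W^0$ satisfying (3) is *regular* if the following hold.

1. The rows of $W_2^0$ are distinct, and linearly independent within each fiber.
2. Tight gradients exist. Moreover, there are a nonempty set $B\subseteq\mathcal X$ and unit vectors $\hat g_x$, $x\in B$, distinct within each fiber, such that every tight gradient $g$ has $g_x$ a positive multiple of $\hat g_x$ on $B$, and $g_x=0$ off $B$.

We set $\hat g_x=0$ off $B$. The letters of $B$ are those on which (3) is about to fail.

**Remark 2.** Fix a positive $W_2^0$ satisfying 1). The channels $W_1$ obeying (3) form a convex body. At a positive boundary point tight gradients exist, since otherwise (3) would survive small perturbations, by (18) below. They are nonzero outer normals, by convexity of mutual information in the channel. Almost every boundary point of a convex body has a unique outer normal. At such a point, 2) only excludes that two letters of one fiber have exactly the same direction $\hat g_x$.

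## III. Main Results

We give two outer bounds, then an achievable region, and then the capacity results.

### A. New Outer Bounds

**Theorem 1.** Let $W^0$ be regular and $0<\gamma<1$. There is $\delta>0$ with the following property. Let $\|W-W^0\|\le\delta$ and $|m|=1$, and compute $K$ and $\ell$ for $W$. Suppose that

1. $\kappa(W)\le1-\gamma$ or $b\le(1-\gamma)a$; and
2. $c=0$ or $\max_{x\in B}\ell(x)\ge\gamma$.

Then every pair achievable over $W$ satisfies $m(R)\le K(m)$.

*Proof.* See Section VI. ∎

The bound has no error term, although $W$ need not satisfy (3). The next bound requires neither positivity nor closeness to the more capable class.

**Theorem 2.** Let $Z$ be a function of $Y_2$, and let $\theta\in[0,1]$ satisfy $\theta I(X;Y_1|Z)\le I(X;Y_2|Z)$ for all input laws. Then every achievable pair satisfies, for some $p(u,x)$ as in (1), the first constraint of (1), both constraints of (2), and
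$$\theta R_1+R_2\le I(X;Y_2)-(1-\theta)I(X_1;Z).\tag{8}$$

For $\theta=1$ and constant $Z$, this is the converse for the cognitive-more-capable class.

*Proof.* The first three constraints are the outer bound of [2, Theorem 3.2], which holds for every DM-CIC with $p(x)$ the time-averaged input law.

Let $J$ consist of $Z$ and, independently with probability $\theta$, of $Y_1$. By hypothesis $I(X;J)\le I(X;Y_2)$ for all input laws. This extends to blocks by (14) below, so
$$\begin{aligned}I(X^n;Y_2^n|M_2)&\ge I(X^n;J^n|M_2)\\&\ge I(X^n;Z^n|M_2)+\theta I(X^n;Y_1^n|Z^n,M_2)\\&\ge(1-\theta)I(X_1^n;Z^n)+\theta nR_1-o(n).\end{aligned}$$
The second step applies the chain rule to the revealed $Y_{1i}$ and conditions each term on all of $Y_1^{i-1}$. The third uses Fano's inequality and the independence of the messages.

Since $nR_2\le I(X^n;Y_2^n)-I(X^n;Y_2^n|M_2)+o(n)$, we obtain
$$n(\theta R_1+R_2)\le\theta I(X^n;Y_2^n)+(1-\theta)\big[I(X^n;Y_2^n|Z^n)+I(X^n;Z^n|X_1^n)\big]+o(n).$$
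Each term is at most $n$ times its single-letter value at the time-averaged input law. These values combine to (8). ∎

### B. An Achievable Rate Region

The following is randomized time division [22], [23], adapted to the DM-CIC.

**Theorem 3.** Let $(A,X)$ be jointly distributed, and let $\mathcal A_0$ be a set such that $A$ determines $X_1$ whenever $A\notin\mathcal A_0$. Put $U=(A,X)$ if $A\in\mathcal A_0$ and $U=A$ otherwise, and let
$$P_k=\sum_{\alpha\in\mathcal A_0}p(\alpha)I(X;Y_k|A=\alpha).$$
Then (1) remains achievable with its last constraint replaced by $R_1+R_2\le I(X;Y_2)+P_1-P_2$.

*Proof.* Put $V=A$ if $A\in\mathcal A_0$ and $V=(A,X)$ otherwise. Given $A$, the variables $U$ and $V$ are independent. Together they determine $X$, and $U$ determines $X_1$.

Split $M_1$ into a common part of rate $R_c$, carried by $A^n$, and a private part of rate $R_p$, carried by $U^n$ superimposed on $A^n$. Carry $M_2$ by $V^n$, also superimposed on $A^n$. Joint typicality decoding achieves
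$$R_p\le P_1,\quad R_c+R_p\le I(U;Y_1),\quad R_2\le I(V;Y_2|A),\quad R_c+R_2\le I(V;Y_2).$$
Here $I(V;Y_2|A)=I(X;Y_2|U)$ and $I(V;Y_2)=I(X;Y_2)-P_2$. Take $R_p=\min(R_1,P_1)$. ∎

### C. The Capacity Near the Cognitive-More-Capable Class

**Theorem 4.** Let $W^0$ be regular.

(a) Suppose that $\kappa(W^0)<1$, and that for every critical weight of $W^0$ some letter of $B$ is not pure. Then $\mathcal C=\mathcal S$ for every DM-CIC in a neighborhood of $W^0$.

(b) Let $0<\rho<1$, with no assumption on $\kappa$. Suppose that for every critical weight of $W^0$ with $b\le\rho a$ some letter of $B$ is not pure. Then, for every DM-CIC in a neighborhood of $W^0$,
$$\max_{R\in\mathcal C}\mu\cdot R=\max_{R\in\mathcal S}\mu\cdot R\qquad\text{whenever }0\le\mu_2\le\rho\mu_1.$$

*Proof.* The pairs $(W,m)$ with $m$ critical form a closed set, because the witnesses $(p,R)$ range over a compact set. By continuity of $\ell$, there are $\gamma>0$ and a neighborhood of $W^0$ in which all critical weights in the stated range have $\max_B\ell\ge\gamma$.

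We next arrange condition 1) of Theorem 1, decreasing $\gamma$ and the neighborhood if necessary. In case (a), $\kappa(W)\le1-\gamma$ near $W^0$, by (17) below. In case (b), the weights in (5) satisfy $b\le\rho a$, and we take $\gamma\le1-\rho$.

Let $m$ support $\mathcal S$ in a direction $\mu$ under consideration. Either $c=0$ or $m/|m|$ is critical, so Theorem 1 applies to $m/|m|$. Every achievable $R$ thus has $\mu\cdot R\le m(R)\le K(m)=\max_{\mathcal S}\mu\cdot R$. In case (a) this covers all directions, and $\mathcal S$ is closed and convex. ∎

The next theorem shows why pure letters must be excluded. Its perturbation argument is in the spirit of [23].

**Theorem 5.** Let $W$ be positive and fix a direction $\mu$. Suppose that, for every weight supporting $\mathcal S$ in direction $\mu$, we have $c>0$ and $I_1(q)>I_2(q)$ for some $q$ supported on pure letters. Then $\max_{\mathcal C}\mu\cdot R>\max_{\mathcal S}\mu\cdot R$.

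*Proof.* Let $K^+\ge K$ be the analogue of (4) for Theorem 3. It is continuous in $m$. Time sharing can be absorbed in $A$, so (5) holds for the closure of that region with $K^+$ in place of $K$. It suffices to show that $K^+>K$ at every supporting weight.

Start from a maximizer of (4), with $A=U$. Add one value in $\mathcal A_0$, of probability $\epsilon$, on which $X\sim q$. The objective changes by
$$\epsilon\Big[c\big(I_1(q)-I_2(q)\big)-\sum_xq(x)\ell(x)\Big]+O(\epsilon^2),$$
which is positive for small $\epsilon$. ∎

## IV. Comparison and Classification

Table I places these results among the earlier ones.

**Table I. Capacity results for the DM-CIC.**

| Class | Result | Reference |
|---|---|---|
| Cognitive-more-capable, including the regimes of [2], [3] and better cognitive decoding | $\mathcal C=\mathcal S^+$ | [5], [6] |
| Deterministic cognitive output | binning is optimal | [4] |
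| Z-channel with deterministic primary link | superposition with binning is optimal | [8] |
| Near a regular, unobstructed $W^0$ with $\kappa<1$ | $\mathcal C=\mathcal S$ | Theorem 4(a) |
| Near a regular, unobstructed $W^0$ | $\mathcal S$ is optimal for $\mu_2\le\rho\mu_1$ | Theorem 4(b) |
| The family of Section IV-B | $\mathcal C=\mathcal S$ iff $\sigma\le1/2$ | Theorem 6 |

By the *Nair–El Gamal type bound* we mean the first constraint of (1) and both constraints of (2), together with
$$R_2\le I(V;Y_2),\qquad R_1+R_2\le I(V;Y_2)+I(X;Y_1|V).\tag{9}$$

### A. An open set of new channels

Let $X_1=s\in\{\pm1\}$ and $X_2\in\{0,1\}$. Let $Y_1\in\{\pm1\}$ have mean $\varepsilon w_x$, and let $Y_2\in\{\pm1\}^2$ have independent coordinates with mean vector $\varepsilon z_x$, where
$$w_{s,0}=\tfrac52s,\quad z_{s,0}=(5s,2),\qquad w_{s,1}=2s,\quad z_{s,1}=(-2s,-2).$$
We check that Theorem 4(a) applies for every sufficiently small fixed $\varepsilon>0$, with $B=\{(1,1),(-1,1)\}$. In units of $\varepsilon^2/2$, divergences are squared distances between means, to leading order.

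*Regularity.* On $B$ the two outputs are equivalent, so $I_1=I_2$ there. For the other pairs of letters, $(\|z_x-z_{x'}\|^2,(w_x-w_{x'})^2)$ is $(100,25)$, $(65,1/4)$ or $(25,81/4)$. Let $\omega(q)$ be the sum of $q(x)q(x')$ over these pairs.

The leading term of $I_2-I_1$ is at least $2\varepsilon^2\omega(q)$. The remainder is $\varepsilon^3$ times a smooth function that vanishes at point masses and on laws supported on $B$, so it is $O(\varepsilon^3\omega(q))$. Hence $I_2-I_1\ge\varepsilon^2\omega$, and (3) holds.

Along a sequence defining a tight gradient, $\omega=o(\tau)$, which forces the mass outside $B$ to be $o(\tau)$. The gradient therefore vanishes off $B$, and at $(s,1)$ it is a positive multiple of $y\mapsto sy$. The two letters of $B$ lie in different fibers, so the channel is regular. Also $\kappa\to1/260$ as $\varepsilon\to0$.

*No letter of $B$ is pure.* Using only the letters $(s,0)$, or taking $X$ uniform and $U=X_1$, gives
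$$K(m)\ge\max\{\tfrac{25}4a+25c,\ \tfrac{65}4b\}-o(1).$$
By symmetry, the means of $r_1$ and $r_2$ can be taken to be $0$ and $\varepsilon(0,v)$ with $|v|\le2$. So for $x\in B$, uniformly over $|m|=1$,
$$\ell(x)\ge K(m)-4a-20c-o(1)\ge K(m)/5-o(1)>0.$$
Thus $\mathcal C=\mathcal S$ in a full neighborhood of this channel.

*The earlier converse fails there.* Increase $|w_{s,1}|$ slightly, so that (3) fails on $B$. Let $X_1$ be uniform and let $p(x_2|x_1)$ maximize $I(X_2;Y_2|X_1)$. This conditional law is unique and nearly uniform. At the largest $R_2$, the region $\mathcal C=\mathcal S$ has $R_1\le I(X_1;Y_2)\approx9/4$, while $I(X_1;Y_1)\approx81/16$.

Take $U=X_1$, and let $V$ reveal $X$ except that it merges the two letters of $B$. Then $I(V;Y_2)\approx I(X;Y_2)-2$ exceeds $I(X_2;Y_2|X_1)$, and $I(V;Y_2)+I(X;Y_1|V)>I(X;Y_2)$. The Nair–El Gamal type bound therefore contains points outside $\mathcal C$.

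### B. An exact threshold

Rates here are in bits. Let $X_1\in\{0,1\}$ and $X_2\in\{*,0,1\}$. The output $Y_1$ equals $X_1$ with probability $\sigma$ and is erased otherwise. If $X_2=*$, receiver 2 sees $X_1$. Otherwise it sees $X_2$, $X_1\oplus X_2$ or nothing, with probabilities $1/4$, $1/4$ and $1/2$. It always knows which of the four cases occurred. Put $f(\beta)=h(\beta)+(1-\beta)/2$.

**Theorem 6.** This channel is cognitive-more-capable if and only if $\sigma\le1/4$. For $\sigma\le1/2$,
$$\mathcal C=\mathcal S=\big\{R\ge0:\ R_1\le\sigma,\ R_2\le f(\max\{R_1,\sqrt2-1\})\big\}.\tag{10}$$
For $\sigma>1/2$, $\mathcal C$ is strictly larger than $\mathcal S^+$.

*Proof.* Let $Z=X_1$ if $X_2=*$, and let $Z$ be a third symbol otherwise. It is a function of $X$ and also of $Y_2$. Conditionally on $X_2\ne*$ we have $H(X_2)+H(X_1\oplus X_2)\ge H(X_1)$, so $I(X;Y_1|Z)\le4\sigma I(X;Y_2|Z)$. For $\sigma\le1/4$, adding $H(Z)$ gives (3). For $\sigma>1/4$, fixing $X_2=0$ violates (3).

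With $\beta=P(X_2=*)$, the right side of (8) equals
$$\theta H(Z)+(1-\theta)H(Z|X_1)+I(X;Y_2|Z)\le\theta\beta+f(\beta).\tag{11}$$
For $\sigma\le1/2$, Theorem 2 applies to every $\theta\in[0,1/2]$. The function $f$ is concave, with slope $0$ at $\sqrt2-1$ and slope $-1/2$ at $1/2$. Together with $R_1\le\sigma$, this proves the converse of (10).

For achievability, let $U=X_1$ be uniform and let $X_2$ be independent of it, with law $(\beta,\frac{1-\beta}2,\frac{1-\beta}2)$. The right sides of (1) are then $\sigma$, $f(\beta)$ and $\beta+f(\beta)$.

Now let $\sigma>1/2$. On $\mathcal S^+$ we have $R_1/2+R_2\le I(X;Y_2)-I(X_1;Y_2)/2$, which is at most $3/2$ by (11). To exceed this value, let $X_1=A\oplus N$, with $A$ uniform and $N\sim\mathrm{Bern}(\epsilon)$ independent. Let $X_2=*$ with probability $1/2$ if $N=0$, and never if $N=1$. Otherwise let $X_2$ be a fair bit.

Superimpose $X_1^n$ on $A^n$, let receiver 2 decode $A^n$, and use Gel'fand–Pinsker binning of $X_2^n$ against $X_1^n$, as in [8]. This achieves
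$$\begin{aligned}R_1&=I(A;Y_2)+I(X_1;Y_1|A)=\tfrac12+\sigma h(\epsilon)+O(\epsilon),\\R_2&=I(X_2;Y_2|A)-I(X_2;X_1|A)=\tfrac54-\tfrac14h(\epsilon)+O(\epsilon),\end{aligned}\tag{12}$$
provided $R_1\le I(X_1;Y_1)=\sigma$, which holds for small $\epsilon$. Since $h(\epsilon)/\epsilon\to\infty$, we get $R_1/2+R_2>3/2$. ∎

## V. Conclusions

The more capable condition is not in general the limit of optimality of superposition coding. Near a regular boundary point with strictly weak interference, the superposition region remains the capacity region unless all letters of $B$ are pure for some critical weight. A violation on pure letters, with a binding sum-rate constraint, makes it strictly suboptimal.

The local theorem does not cover irregular boundary points or borderline cases in which the losses on $B$ tend to zero. When interference is not strictly weak, it also leaves out the directions $\mu_2\ge\mu_1$.

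## VI. Appendix

Let $p_0$ be half the smallest entry of $W^0$. All probability vectors on $\mathcal Y_1$ or $\mathcal Y_2$ below have entries at least $p_0$. The letter $C$ denotes positive constants that depend only on $W^0$ and $\gamma$. Constants $C_t$ may also depend on a small parameter $t$. We choose $t$ first and $\delta\le t^2$ last. Different channel outputs are generated with independent noise.

### A. Auxiliary estimates

We use the telescoping (Csiszár sum) identity
$$H(O^n|F)-H(N^n|F)=\sum_i\big[H(O_i|F,O_{<i},N_{>i})-H(N_i|F,O_{<i},N_{>i})\big].\tag{13}$$
If $O^n,N^n$ are outputs of memoryless channels $V,V'$ with input $X^n$, it gives
$$I(X^n;O^n|M_2)-I(X^n;N^n|M_2)=\sum_iE\big[I(q_i,V)-I(q_i,V')\big],\tag{14}$$
where $q_i$ is the law of $X_i$ given $(M_2,O_{<i},N_{>i})$.

For a random probability vector $P$, put $\mathcal I(P)=E\,D(P\|EP)$ and $\operatorname{Var}P=E\|P-EP\|^2$. Then
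$$\Big|\mathcal I(P+\xi)-\mathcal I(P)-E\big\langle\xi,\log\tfrac P{EP}\big\rangle\Big|\le C\big(\operatorname{Var}\xi+\|E\xi\|^2\operatorname{Var}P\big).\tag{15}$$
Indeed, along $P_u=P+u\xi$ the second derivative is $\sum_yE[P_u(\xi/P_u-E\xi/EP_u)^2]$, and the term being squared equals $(\xi-E\xi)/P_u+(1/P_u-1/EP_u)E\xi$.

By Pinsker's inequality, $E\|\log(P/EP)\|^2\le C\operatorname{Var}P\le C\mathcal I(P)$. Cauchy–Schwarz in (15) then gives
$$\mathcal I(P+\xi)\le(1+t^2)\mathcal I(P)+C_tE\|\xi\|^2.\tag{16}$$

Let $X$ have a cloud $\pi$ as its law, let $A$ be any auxiliary variable, and let $V,V'$ be channels. Then
$$|\mathcal I(\pi_AV)-\mathcal I(\pi_AV')|\le C\|V-V'\|\operatorname{Var}\pi_A,\qquad\operatorname{Var}\pi_A\le CI(A;Y_2).\tag{17}$$
The first bound follows from (15) by centering $\xi$ and using $\|E\log(P/EP)\|\le C\operatorname{Var}P$. The second follows from Pinsker's inequality and linear independence within fibers.

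For every input law $q$,
$$\tau/C\le I_2(q)\le C\tau,\qquad\|\Gamma_x(q)\|\le Cq(x)(1-q(x)),\qquad|I_k(q)-I_k^0(q)|\le C\delta\tau.\tag{18}$$
The first holds because $I_2(q)$ is comparable to $\operatorname{Var}W_{2,X}$ and the rows are distinct. The second holds because $\|V_x-qV\|\le2(1-q(x))$ for any channel $V$. The same gradient bound along the segment from $W^0$ to $W$ gives the third.

Finally, suppose $Z$ is observed through a channel $V$ with entries at least $p_0$, possibly followed by an independent erasure, and $Z'$ is sampled from the posterior. Then
$$P(Z=z,Z'=z')\ge p_0P(z)P(z'),\tag{19}$$
since $\sum_oV(o|z)V(o|z')/P(o)\ge p_0$.

### B. A tilted primary channel

Assume that $\ell(x^*)\ge\gamma$ for some $x^*\in B$. Let $u$ be uniform on $\mathcal Y_1$, and let $\Psi w=w+t^2(w-u)$. Since $w=(\Psi w+t^2u)/(1+t^2)$, convexity gives
$$\mathcal I(\Psi P)\ge(1+t^2)\mathcal I(P).\tag{20}$$
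For a cloud $\pi$, define
$$\Delta(x,\pi)=\sum_{x'}\pi(x')\hat g_{x'}-\hat g_x,\qquad Q_x^\pi=\Psi^2W_{1,x}+t\Delta(x,\pi).$$
The tilt averages to zero under $\pi$, so $\pi Q^\pi=\Psi^2(\pi W_1)$.

**Lemma 1.** For sufficiently small $t$, the following hold.

(a) $I_1(q)-I_2(q)\le C\delta\,q(x^*)$ for every $q$.

(b) Let $X\sim q$ and a random cloud $\pi$ have any joint law under which $X$ lies in the fiber of $\pi$. Then
$$\mathcal I(Q_X^\pi)\le(1-t^2)I_2(q)-t\tau(q)/C+Ct^2\operatorname{Var}\pi+CE\ell(\pi).$$

*Proof.* By (18), the tight gradients form a compact set. Hence $\|g_{x^*}\|\ge1/C$ for all of them. Moreover, for every $\epsilon_1>0$ there is $\epsilon_2>0$ such that each $q$ satisfies one of the following:

- (I) $I_2^0(q)-I_1^0(q)\ge\epsilon_2\tau$;
- (II) $\|\Gamma(q)/\tau-g\|\le\epsilon_1$ for some tight gradient $g$.

We fix $\epsilon_1$ small, depending only on $W^0$ and $\gamma$. In case (II), the bound on $\Gamma_{x^*}$ in (18) gives $\tau\le Cq(x^*)$. Part (a) now follows from (18) and $I_1^0\le I_2^0$.

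For (b), apply (15) with $P=W^0_{1,X}$ and $P+\xi=Q_X^\pi$. Here $\xi$ is $t\Delta(X,\pi)$ plus a function of $X$ of norm at most $Ct^2$. Thus $\operatorname{Var}\xi\le Ct^2(\tau+\operatorname{Var}\pi)$, and
$$\mathcal I(Q_X^\pi)\le I_1^0(q)+t\Sigma+Ct^2(\tau+\operatorname{Var}\pi),\qquad\Sigma=\sum_x\big\langle E[\Delta(x,\pi)|X=x],\Gamma_x(q)\big\rangle.$$
In case (I), $|\Sigma|\le C\tau$, so $I_1^0+t\Sigma\le I_2^0-t\tau$ for small $t$.

In case (II), we have
$$\langle\Delta(x,\pi),g_x\rangle=-\|g_x\|\sum_{x'}\pi(x')\big(1-\langle\hat g_{x'},\hat g_x\rangle\big)\le0.$$
For $x=x^*$ this is at most $-(1-\pi(x^*))/C$, because the directions within a fiber are distinct. Since $\ell$ is Lipschitz on each fiber, $1-\pi(x^*)\ge(\gamma-\ell(\pi))/C$. Therefore
$$\Sigma\le\tau\Big[C\epsilon_1-\frac{\gamma-E[\ell(\pi)|X=x^*]}C\Big]\le-\tau/C+CE\ell(\pi),$$
using the choice of $\epsilon_1$, $\tau\le Cq(x^*)$ and $\ell\ge0$.

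In both cases, $I_1^0\le I_2^0\le(1-t^2)I_2+Ct^2\tau$ by (18). For small $t$, the terms $Ct^2\tau$ are absorbed in $-t\tau/C$. ∎

### C. Proof of Theorem 1

Fix a code with $H(M_k|Y_k^n)\le n\epsilon_n$ for $k=1,2$, and put $H^*=H(M_1|M_2,Y_2^n)$. Write
$$\ell(\pi)=\sum_x\pi(x)\varphi(x)+aH(\pi W_1)-bH(\pi W_2),$$
where $\varphi(x)=K(m)+a\langle W_{1,x},\log r_1\rangle+bH(W_{2,x})-cD(W_{2,x}\|r_2)$. The loss of the code is
$$L=\sum_iE\varphi(X_i)+aH(Y_1^n|M_1)-bH(Y_2^n|M_1).$$

Up to $n\epsilon_n$, the quantities $nR_1$, $nR_2$ and $n(R_1+R_2)$ are at most $I(M_1;Y_1^n)$, $I(X^n;Y_2^n|M_1)$ and $I(X^n;Y_2^n)+H^*$. Using $H(Y_k^n)\le-\sum_iE\log r_k(Y_{ki})$, we get
$$n\,m(R)\le nK(m)-L+cH^*+n\epsilon_n.\tag{21}$$
Step 1 shows that $L\ge0$, which settles the case $c=0$. Otherwise, choose $x^*\in B$ with $\ell(x^*)\ge\gamma$, and put $\Lambda=L+n\epsilon_n$. We will prove that
$$H^*\le n\epsilon_n+C_t\delta\Lambda.\tag{22}$$
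Choosing $\delta\le1/C_t$ and letting $n\to\infty$ in (21) then proves the theorem.

**Step 1: decomposing the loss.** Give the sites $1,\dots,n$ independent uniform labels in $[0,1]$. For $s\in[0,1]$, let $S$ be the set of sites with label below $s$, and let $T$ be its complement. All quantities are conditioned on $S$. Let $\pi_i$ be the law of $X_i$ given $(M_1,Y_{1,S\setminus i})$, which is a cloud. Put
$$\lambda(s)=\sum_iE\ell(\pi_i),\qquad d_k(s)=\sum_iI(Y_{2,T\setminus i};Y_{ki}|M_1,Y_{1,S\setminus i}).$$
Expand $H(Y_1^n|M_1)$ by the chain rule and $H(Y_1^n|M_1)-H(Y_2^n|M_1)$ by (13), both in the order of the labels. Averaging over the labels gives
$$L=\int_0^1\big[\lambda(s)+bd_2(s)-bd_1(s)\big]ds.$$

For any cloud $\pi$ and auxiliary variable $A$, condition 1) of the theorem implies
$$bI(A;Y_1)\le(1-\gamma)\big[bI(A;Y_2)+\ell(\pi)\big].\tag{23}$$
This is immediate if $\kappa\le1-\gamma$. If $b\le(1-\gamma)a$, it follows from (7) and $\ell\ge0$. Taking $A=Y_{2,T\setminus i}$ yields
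$$L\ge\gamma\int_0^1\big[\lambda(s)+bd_2(s)\big]ds\ge0.\tag{24}$$

**Step 2: small $b$.** Take $A=1\{X=x^*\}$ in (7). Since $I(A;Y_2)\le C\pi(x^*)$, there is $b_0=1/C$ such that $b\le b_0$ implies $\ell(\pi)\ge\gamma\pi(x^*)/2$. In that case (24) gives $\sum_iP(X_i=x^*)\le CL$. By (14) and Lemma 1(a),
$$H^*\le n\epsilon_n+C\delta\sum_iP(X_i=x^*),$$
and (22) follows. From now on, assume $b>b_0$.

**Step 3: the outputs are nearly independent.** By (24), we can fix $s\le1/2$ with $\lambda(s)+d_2(s)\le C\Lambda$. Put $G=(S,Y_{1,S})$. For $i\in T$, $\pi_i$ is the law of $X_i$ given $(M_1,G)$. In Steps 3–6, sums run over $i\in T$ and are averaged over $S$. For a sequence $O=(O_i)_{i\in T}$, define
$$\mathrm{TC}(O)=\sum_iH(O_i|M_1,G)-H(O|M_1,G).$$
Then $\sum_iE\ell(\pi_i)\le C\Lambda$ and $\mathrm{TC}(Y_{2,T})\le d_2(s)\le C\Lambda$.

Call $O$ *admissible* if each $O_i$ is drawn with fresh noise from $V^{\pi_i}_{X_i}$, where the channels $V^\pi$ satisfy $\|V^\pi-W_1\|\le r_0$. The sequence $Y_{1,T}$ is admissible. By (17) and (23), we can fix $r_0=1/C$ so that, for every cloud $\pi$ and auxiliary variable $A$,
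$$\mathcal I(\pi_AV^\pi)\le I(A;Y_1)+\gamma I(A;Y_2)\le I(A;Y_2)+\ell(\pi)/b.$$
With $A_i=(O_{<i},Y_{2,>i})$, indices in $T$, identity (13) gives
$$\mathrm{TC}(O)-\mathrm{TC}(Y_{2,T})=\sum_i\big[I(A_i;O_i|M_1,G)-I(A_i;Y_{2i}|M_1,G)\big]\le\frac1b\sum_iE\ell(\pi_i).$$
Thus
$$\mathrm{TC}(O)\le C\Lambda\quad\text{for every admissible }O.\tag{25}$$

**Step 4: tilting preserves decodability.** Put $w_i=\pi_iW_1$ and $j_i=\Psi^2w_i$. We claim that every admissible $O$ with $\pi V^\pi=\Psi^2(\pi W_1)$ satisfies
$$H(M_1|G,O)\le C_t\Lambda.\tag{26}$$
Given $(M_1,G)$, draw $N_i\sim\Psi w_i$ independently of everything else.

First compare $Y_{1,T}$ with $N$. Let $o_i$ be the law of $Y_{1i}$ given $(M_1,G,Y_{1,<i})$. By (13),
$$I(M_1;Y_{1,T}|G)-I(M_1;N|G)=\sum_iE\big[\mathcal I(o_i)-\mathcal I(\Psi w_i)\big],$$
where $\mathcal I$ is computed under the law of $M_1$ given $(G,Y_{1,<i},N_{>i})$. By (16), (20) and Pinsker's inequality, the right side is at most
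$$C_t\sum_iE\|o_i-w_i\|^2\le C_t\mathrm{TC}(Y_{1,T}).$$

Next compare $N$ with $O$. Let $\tilde o_i$ be the law of $O_i$ given $(M_1,G,O_{<i})$. Conditionally on $(G,O_{<i},N_{>i})$, (20) and (16) give
$$\mathcal I(\Psi w_i)\le\frac{\mathcal I(j_i)}{1+t^2}\le\mathcal I(\tilde o_i)+C_tE\|\tilde o_i-j_i\|^2.$$
The same argument yields $I(M_1;N|G)-I(M_1;O|G)\le C_t\mathrm{TC}(O)$. Since $H(M_1|G,Y_{1,T})\le n\epsilon_n$, (26) follows from (25).

**Step 5: nearby codewords have nearby clouds.** Let $F$ be any observation that includes $(M_2,G)$. Let $M_1'$ be a conditionally independent copy of $M_1$ given $F$. A prime denotes evaluation at $(M_1',M_2,G)$. We claim that
$$\sum_iE\|\pi_i-\pi_i'\|^2\le C\sum_iP(X_i\ne X_i')+C_t\Lambda.\tag{27}$$
It is essential that the first constant does not depend on $t$.

Draw $O_i$ with fresh noise from
$$k_i=(1+t_0)\Psi^2W_{1,X_i}-t_0j_i.$$
Here $t_0=1/C$ is fixed so that $O$ is admissible for all small $t$. The law of $O_i$ given $(M_1,G)$ is $j_i$, so (25) and (26) apply. We have
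$$H(O|G)=H(M_1|G)-H(M_1|G,O)-\mathrm{TC}(O)-\sum_iE\log j_i(O_i).$$
Bounding entropy by cross entropy, we also have
$$H(O|G)\le H(M_1'|G)+H(O|M_1',G)\le H(M_1|G)-\sum_iE\log j_i'(O_i).$$
Therefore $\sum_iE\langle k_i,\log j_i'-\log j_i\rangle\le C_t\Lambda$.

The pair $(M_1,M_1')$ is exchangeable given $F$, so the left side equals $\frac12\sum_iE\langle k_i-k_i',\log j_i'-\log j_i\rangle$. Moreover,
$$k_i-k_i'=t_0(j_i'-j_i)+(1+t_0)\big(\Psi^2W_{1,X_i}-\Psi^2W_{1,X_i'}\big).$$
By Pinsker's inequality, the first term contributes at least $t_0\|j_i-j_i'\|^2\ge t_0\|w_i-w_i'\|^2$ to the inner product. The second contributes at least $-C\,1\{X_i\ne X_i'\}$. This proves (27) with $w_i,w_i'$ in place of $\pi_i,\pi_i'$.

If $\pi_i$ and $\pi_i'$ lie in different fibers, then $X_i\ne X_i'$. If they lie in the same fiber, apply (7) to their midpoint. With $\ell\ge0$, $b>b_0$ and (17), this gives
$$\|\pi_i-\pi_i'\|^2\le C\big[\|w_i-w_i'\|^2+\ell(\pi_i)+\ell(\pi_i')\big].$$
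Summing proves (27).

**Step 6: passing to the cognitive output.** For $i\in T$, draw $J_i$ from $Q^{\pi_i}_{X_i}$, and let $\tilde Y_i$ be $Y_{2i}$ erased with probability $t^2$. For small $t$, (26) applies to $J$.

Let each site of $T$ independently show $J_i$ with probability $r$, and $\tilde Y_i$ otherwise. Let $F_r$ consist of $(M_2,G)$, these choices and the outputs shown. Let $F_r^{\setminus i}$ omit site $i$. The function $\Phi(r)=I(M_1;F_r|M_2,G)$ is a polynomial, with
$$\Phi'(r)=\sum_i\big[I(M_1;J_i|F_r^{\setminus i})-(1-t^2)I(X_i;Y_{2i}|F_r^{\setminus i})\big].$$
Given $F_r^{\setminus i}$, let $\tau_i$ be $\tau$ of the law of $X_i$, and let $\nu_i$ be the variance of $\pi_i$. Lemma 1(b) gives
$$\Phi'(r)\le-\frac tC\sum_iE\tau_i+Ct^2\sum_iE\nu_i+C\Lambda.$$

Apply Step 5 with $F=F_r$. By (19), $E\nu_i\le CE\|\pi_i-\pi_i'\|^2$. By concavity of $\tau$, $P(X_i\ne X_i')\le E\tau_i$. Hence
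$$\sum_iE\nu_i\le C\sum_iE\tau_i+C_t\Lambda.$$
Now fix $t$ so small that the negative term of order $t$ dominates the term of order $t^2$. Then $\Phi'(r)\le C_t\Lambda$. Integrating over $r$ and using (26),
$$H(M_1|M_2,G,\tilde Y_T)\le H(M_1|M_2,G,J)+C_t\Lambda\le C_t\Lambda.\tag{28}$$

**Step 7: conclusion.** The pair $(G,\tilde Y_T)$ is the output of a memoryless channel with mutual information $sI_1+(1-s)(1-t^2)I_2$. By (18), $I_1\le(1+C\delta)I_2$. Since $s\le1/2$, this mutual information is at most $(1-t^2/4)I_2$ for small $\delta$. By (14), the bound (28) therefore also holds when the observation is $Y_2^n$ with each symbol erased with probability $t^2/4$.

Put
$$\Xi=\sum_{i=1}^nI(X_i;Y_{2i}|M_2,Y_{2,\setminus i}).$$
By the chain rule, the erased symbols carry at least $(t^2/4)\Xi$ of additional information about $M_1$. This cannot exceed the remaining equivocation, so $\Xi\le C_t\Lambda$.

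Let $Y_2'$ be a second, conditionally independent output of $W_2$. By (18) and (19), $I(X;Y_2'|Y_2)\ge\tau/C$, while $I_1-I_2\le C\delta\tau$. So, for some $\delta'=C\delta$, the channel that gives $Y_2$ and, with probability $\delta'$, also $Y_2'$ is more capable than $W_1$. By (14), its output together with $M_2$ leaves equivocation at most $n\epsilon_n$ about $M_1$.

The extra outputs contribute at most
$$\delta'\sum_{i=1}^nI(X_i;Y_{2i}'|M_2,Y_2^n)\le\delta'\Xi.$$
Thus $H^*\le n\epsilon_n+\delta'\Xi\le n\epsilon_n+C_t\delta\Lambda$, which is (22). ∎
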